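# Optimal membership estimation at bounded degree under the mixed membership stochastic block model with strongly mixed nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for mixed membership community detection are usually analyzed through error rates at growing degree. This article finds the best possible error at bounded degree and shows how to attain it. We consider the mixed membership stochastic block model with any fixed number $K$ of communities, connection probabilities $a/n$ within and $b/n$ between communities, and Dirichlet$(\alpha,\dots,\alpha)$ memberships. The parameters are known, and $\alpha$ exceeds an absolute constant, independent of $K$, $a$ and $b$. We prove that belief propagation has at most one informative symmetric fixed point. For every continuous loss invariant under relabeling, the limit of belief propagation gives the optimal asymptotic risk, and a polynomial-time algorithm comes within any prescribed accuracy of it. In particular, the network improves on a constant guess in squared error if and only if $(a-b)^2>K(K\alpha+1)^2(a+(K-1)b)$. The main tool is a dimension-free curvature inequality for Dirichlet posteriors.

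## 1 Introduction

Recovering communities from a network is a basic task in statistics. The stochastic block model (SBM) of Holland et al. (1983) gives each node one community. The mixed membership stochastic block model (MMSB) of Airoldi et al. (2008) gives each node a Dirichlet vector of community weights. This paper asks how accurately these vectors can be estimated.

Spectral methods are the usual tools. Qin and Rohe (2013) and Joseph and Yu (2016) studied their regularization for pure memberships. Anandkumar et al. (2014), Mao et al. (2021) and Jin et al. (2024) obtained error rates for mixed memberships. Qing and Wang (2021) proposed two methods based on the regularized Laplacian, and derived a separation condition for a *standard network* whose connectivity matrix takes two values. They closed by asking whether some degree normalization, power of the adjacency matrix and regularizer outperform all others. Their theory needs degrees above $\log n$. Their coauthorship example has average degree about 2.5, and on it six methods give very different estimates. At such degrees no method is consistent, and the relevant benchmark is the smallest achievable error.

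For the SBM, Decelle et al. (2011) described this benchmark heuristically through belief propagation (BP). With two communities, Mossel et al. (2016) proved BP optimal at large signal, Abbe et al. (2021) enlarged the range, and Yu and Polyanskiy (2022) removed the restriction. With more communities, Gu and Polyanskiy (2023) proved uniqueness of the informative fixed point at a distance above the Kesten–Stigum (KS) threshold. That threshold is exact for three communities (OpenAI, 2026). With five or more, exhaustive search can succeed below it (Banks et al., 2016), and efficient algorithms are believed to fail there. For the bounded-degree MMSB, Hopkins and Steurer (2017) achieved positive correlation above the KS threshold, and conjectured that it is the computational threshold. Stephan and Massoulié (2022) located the non-backtracking outliers for general low-rank models. These two results do not identify the optimal error.

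We show that a constant amount of mixing closes the gap between efficient and optimal estimation, for any number of communities. Consider the standard network with known parameters and Dirichlet parameter $\alpha\ge\alpha_0$, where $\alpha_0$ is an absolute constant. Our contributions are as follows.

- We determine the limit of the optimal risk at every fixed $K$ and every fixed degree. A polynomial-time algorithm attains it to any prescribed accuracy. The losses covered include the squared error and the mixed-Hamming error.
- We prove that the KS threshold is the exact separation condition. At or below it no estimator, efficient or not, beats a constant guess. This establishes the conjecture of Hopkins and Steurer in this range.
- We prove that BP has the same limit from every informative symmetric starting point. This follows from a curvature inequality, Lemma 4.2, which holds uniformly in the dimension and in the signal strength.

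We use the following notation. For vectors, $|v|$ is the Euclidean norm and $v\cdot w$ the inner product. A prime on a vector or matrix denotes the transpose, $\mathbf 1$ is the all-ones vector, and $e_k$ is the $k$-th basis vector. We put $Q=I-\mathbf 1\mathbf 1'/K$. The symbol $\preceq$ is the semidefinite order. For laws, $\mu\le_{\rm cx}\tilde\mu$ means that $\int f\,d\mu\le\int f\,d\tilde\mu$ for all continuous convex $f$. A measure on $\mathbb R^K$ is *symmetric* if it is invariant under permutations of the coordinates.

## 2 Mixed Membership Stochastic Block Model

Fix $K\ge2$, $\alpha>0$, and $a,b\ge0$ not both zero. Let $\pi_1,\dots,\pi_n$ be independent Dirichlet$(\alpha,\dots,\alpha)$ vectors. Let $P$ have diagonal entries $a/n$ and off-diagonal entries $b/n$. Given the memberships, the entries $A(i,j)$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\pi_i'P\pi_j$. Both $a>b$ and $a<b$ are allowed. Set

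$$
d=\frac{a+(K-1)b}{K},\qquad \theta=\frac{a-b}{Kd},\qquad \sigma^2=\frac1{\alpha+1/K},\qquad \lambda=\frac{d\theta^2}{(K\alpha+1)^2}.
$$

Thus $d$ is the limiting mean degree, and $\lambda=1$ is the KS threshold.

We work with $x_i=K\pi_i$, which lies in $\mathcal S=\{x\ge0:\mathbf 1\cdot x=K\}$. Its law $\nu$ has mean $\mathbf 1$ and covariance $\sigma^2Q$. For $m,x\in\mathcal S$ put

$$
u(m)=\frac{\mathbf 1+\theta(m-\mathbf 1)}K,\qquad \kappa(m,x)=\frac\theta K(m-\mathbf 1)\cdot(x-\mathbf 1).
$$

Then $u(m)$ is a probability vector, and

$$
\Pr(A(i,j)=1\mid x_i,x_j)=\frac dn\,u(x_i)\cdot x_j=\frac dn\big(1+\kappa(x_i,x_j)\big).\tag{1}
$$

A *loss* is a continuous function $\mathcal L\ge0$ of two probability vectors that is unchanged when the same permutation is applied to both. The risk of an estimator $\hat\Pi=(\hat\pi_i)$ is

$$
\mathcal R_n(\hat\Pi)=\mathbb E\min_{\mathcal P}\frac1n\sum_{i=1}^n\mathcal L(\mathcal P\hat\pi_i,\pi_i),
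$$

where $\mathcal P$ ranges over permutation matrices. The $l_1$ distance gives the mixed-Hamming error.

## 3 Methodologies

We first describe an ideal problem on a tree, and then an algorithm for the observed network.

### 3.1 The ideal experiment and Ideal BP

Let $\Lambda$ be a finite symmetric measure on probability vectors $u$. We always write $y=u-\mathbf 1/K$, so that $y\perp\mathbf 1$ and $|y|\le1$. By symmetry there is a number $s=s(\Lambda)\ge0$ with

$$
\int y\,d\Lambda=0,\qquad \sigma^2\int yy'\,d\Lambda=sQ.\tag{2}
$$

In the *experiment* $\Lambda$, we draw $x\sim\nu$ and observe a Poisson process $Y=\{u_i\}$ of intensity $(u\cdot x)\Lambda(du)$. The total intensity does not depend on $x$, so the posterior is

$$
\rho_Y(dx)\propto\prod_i(u_i\cdot x)\,\nu(dx).\tag{3}
$$

Write $m$ for its mean and $\sigma^2V$ for its covariance matrix. By symmetry, $\mathbb EV=(1-\varrho)Q$, where

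$$
\varrho=\varrho(\Lambda)=\frac{\mathbb E|m-\mathbf 1|^2}{(K-1)\sigma^2}.
$$

For a symmetric law $\mu$ on $\mathcal S$, let $\Lambda_\mu$ be $d$ times the image of $\mu$ under $u(\cdot)$. In the experiment $\Lambda_\mu$, let $\mathcal T\mu$ be the law of the posterior mean, and let

$$
\mathcal R(\mu)=\mathbb E\min_p\int\mathcal L(p,x/K)\,\rho_Y(dx)
$$

be the Bayes risk. We call $\mathcal T$ the BP operator. The point mass $\delta_{\mathbf 1}$ is its uninformative fixed point.

**Lemma 3.1.** *The maps $\mathcal T$ and $\mathcal R$ are weakly continuous, and $\mathcal T$ preserves $\le_{\rm cx}$.*

The *broadcast tree* has a root with membership drawn from $\nu$. A node with membership $x$ has Poisson$(d)$ children, with independent memberships of law $(1+\kappa(x,\tilde x))\nu(d\tilde x)$. Suppose the data below a child give it posterior mean $m$ under the prior $\nu$. Since $\kappa$ is affine, their likelihood at the parent, relative to their marginal law, is $u(m)\cdot x$. The exact posterior at the root is therefore computed by *Ideal BP*: moving upward, apply (3) at each node with one factor $u(m)\cdot x$ per child.

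Two cases will be used. If every node at depth $\ell$ is observed through the experiment $\Lambda_\mu$, the Bayes risk at the root is $\mathcal R(\mathcal T^\ell\mu)$. If the memberships at depth $\ell$ are revealed, it is $\mathcal R(\mathcal T^{\ell-1}\nu)$.

### 3.2 The algorithm

Assume $\lambda>1$. The algorithm has two tuning constants, a truncation level $R\ge1$ and a depth $\ell$. Put

$$
T=\lceil\log n/\log\lambda\rceil,\quad \vartheta=\frac{\theta}{K\alpha+1},\quad \gamma=\frac{\sigma^2}{8K^2R},\quad v_k=Ke_k-\mathbf 1.
$$

Set aside a set $\mathcal H$ of $\lceil\sqrt n\rceil$ nodes, and call the network on the other nodes the *main network*. For $r=2,3$, vectors $\beta_l$ and functions $f_l$ on the main network, define

$$
S(\beta_1,\dots,\beta_r)=\int\prod_l(\beta_l\cdot x)\,d\nu,\qquad
\hat S(f_1,\dots,f_r)=\frac{(K/(d\theta))^r}{|\mathcal H|}\sum_{i\in\mathcal H}\ \sum_{\text{distinct }j_1,\dots,j_r}\ \prod_lA(i,j_l)f_l(j_l).
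$$

The first two steps assign rough labels to a subset $W$ of the main network.

**Path Counting step.**

- Let $p_0=(T+1)!/(T+1)^{T+1}$. Draw $\lceil1/p_0\rceil$ independent uniform colorings of $W$ with $T+1$ colors. For a self-avoiding path $w$ of length $T$, let $\chi(w)$ be $1/p_0$ times the fraction of colorings that give its nodes distinct colors.
- Summing over such paths in $W$, compute
$$M(i,j)=n(d\vartheta)^{-T}\sum_{w:i\to j}\chi(w)\prod_{e\in w}\Big(A(e)-\frac dn\Big),\qquad \tilde M(i,j)=M(i,j)1\{|M(i,j)|\le R\}.$$
- Form all functions $(4R)^{-1}\sum_{l=1}^Kc_l\tilde M(i_l,\cdot)$ with $i_l\in W$, $c_l\in\mathbb Z/n$ and $\sum_l|c_l|\le1$. Center each on $W$ and extend it by zero. Call this family $\mathcal F$. Its members are bounded by $1/2$.

**Corner Matching step.**

- Choose $f_1,\dots,f_K\in\mathcal F$ to minimize the largest of the numbers $|\hat S(f_k,f_l)-S(\gamma v_k,\gamma v_l)|$ and $|\hat S(f_k,f_k,f_k)-S(\gamma v_k,\gamma v_k,\gamma v_k)|$.
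- Let $\bar f=\sum_kf_k/K$. Independently give each $j\in W$ the label $k$ with probability $(1+f_k(j)-\bar f(j))/K$.

**Membership Reconstruction step.** Run the first two steps on the whole main network, obtaining reference functions $f_k^0$. Then treat each node $i$ whose ball of radius $\ell$ in the main network induces a tree.

- Run the first two steps with $W$ equal to the main network minus this ball, obtaining functions $f_k^i$ and labels.
- Give each node at depth $\ell$ a factor $u(\mathbf 1+\gamma v_k)\cdot x$ for each neighbor in $W$ with label $k$. Run Ideal BP, and minimize the posterior loss at the root to the desired accuracy.
- Permute the coordinates of the result by the permutation $\varsigma$ maximizing $\sum_k\hat S(f_k^i,f^0_{\varsigma(k)})$.

All other nodes receive the estimate $\mathbf 1/K$.

The number of arithmetic operations is polynomial in $n$, with an exponent depending on $K$ and $\lambda$. Indeed, $1/p_0\le e^{T+1}$, and dynamic programming over sets of colors computes $M$ (Alon et al., 1995). The family $\mathcal F^K$ has polynomial size. Each posterior is a polynomial times a Dirichlet density, so its moments are explicit. The last minimization uses a fixed finite net and fixed polynomial approximations to $\mathcal L$.

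Path counting with cross-validation follows Hopkins and Steurer (2017). Removing a ball before labeling follows Mossel et al. (2016).

## 4 Main Results

Our only condition is the following.

- **(A1)** $\alpha\ge\alpha_0$, where $\alpha_0\ge4$ is the absolute constant obtained in the proof of Lemma 4.2.

We begin with the ideal experiment.

**Lemma 4.1.** *If $\alpha\ge4$, every experiment $\Lambda$ satisfies*
$$\frac{1-2/\alpha}{1+s}\le1-\varrho\le\frac1{1+s}.$$

The contribution of one further observation $u$ to $\varrho$ is governed by

$$
\Psi(u)=\mathbb E\frac{|Vu|^2}{u\cdot m}.
$$

When there are no data, $\Psi(u)=|y|^2$. The next lemma says that data reduce its curvature at every point and in every direction.

**Lemma 4.2 (Curvature inequality).** *Under (A1), for every $K\ge2$ and every experiment $\Lambda$, the function*
$$u\mapsto\frac{|y|^2}{1+s}-\Psi(u)$$
*is convex on the set of probability vectors.*

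The bound is an equality at $s=0$. Having no loss there is what lets the next theorem hold arbitrarily close to the threshold.

**Theorem 4.3 (Uniqueness).** *Under (A1), there is a fixed point $\mu_*$ of $\mathcal T$ such that $\mathcal T^\ell\mu\to\mu_*$ weakly for every symmetric $\mu\ne\delta_{\mathbf 1}$. Moreover, $\mu_*=\delta_{\mathbf 1}$ if and only if $\lambda\le1$.*

The first two steps of the algorithm supply an informative symmetric starting point. Write $\beta(f)=n^{-1}\sum_jf(j)(x_j-\mathbf 1)$.

**Lemma 4.4.** *Let $\lambda>1$ and $\varepsilon>0$, and let $R$ be a sufficiently large constant. Run the first two steps on a nonrandom set $W$ with $|W|\ge n-2\sqrt n$. With probability at least $1-\varepsilon-o(1)$, there is a permutation $\varsigma$ such that, for every $k$,*
$$\beta(f_k)=\gamma v_{\varsigma(k)}+o(1),\qquad \frac1n\sum_{j\text{ labeled }k}x_j=\frac{\mathbf 1+\gamma v_{\varsigma(k)}}K+o(1).$$

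We can now state the main result.

**Theorem 4.5.** *Under (A1), for all fixed $K$, $a$, $b$ and every loss,*
$$\lim_{n\to\infty}\inf_{\hat\Pi}\mathcal R_n(\hat\Pi)=\mathcal R(\mu_*),$$
*where the infimum is over all estimators. If $\lambda\le1$, a constant estimator attains this limit. If $\lambda>1$, then for every $\varepsilon>0$ the polynomial-time algorithm of Section 3.2, with suitable tuning constants, has $\limsup_n\mathcal R_n\le\mathcal R(\mu_*)+\varepsilon$.*

**Corollary 4.6.** *Under (A1), take $\mathcal L(p,\pi)=|p-\pi|^2$. Let $\mathcal R_0=(K-1)/(K(K\alpha+1))$ be the risk of the guess $\mathbf 1/K$. If*
$$(a-b)^2\le K(K\alpha+1)^2\big(a+(K-1)b\big),$$
*then $\mathcal R(\mu_*)=\mathcal R_0$. Otherwise*
$$\big(1-\sqrt{2/\alpha}\big)\frac{\mathcal R_0}\lambda\le\mathcal R(\mu_*)\le\frac{\mathcal R_0}\lambda.$$

**Remark 4.7** (Comparison to Qing and Wang, 2021). Their separation condition asks the relative probability gap to exceed the order $\sqrt{\log n/n}$, and concerns node-wise consistency in the presence of pure nodes. For average error under (A1), Corollary 4.6 places the transition at order $1/\sqrt n$ and gives its exact constant. Our model has no pure nodes; the Dirichlet law identifies the communities instead. In this model, no choice of exponents or regularizer can improve on $\mathcal R(\mu_*)$, even if it is made from the data.

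**Remark 4.8** (Comparison to Theorem 1.4 in Hopkins and Steurer, 2017). Their parameters $\varepsilon$ and $\alpha$ are our $K\theta$ and $K\alpha$, so their condition is $\lambda>1$. They obtain correlation $(1-1/\lambda)^{O(1)}$ without assuming (A1). Under (A1), Theorem 4.5 gives the optimal accuracy and the converse.

**Remark 4.9** (Comparison to Theorems 1 and 5 in Gu and Polyanskiy, 2023). For pure memberships above the threshold, they prove uniqueness when $d\theta^2>1+C\max(\theta,1/K)\log K$. Their recovery theorem assumes a suitable initial estimator. Like them and Abbe et al. (2021), we compare ordered experiments through a convex potential. The new ingredient is Lemma 4.2, which removes any margin above the threshold.

## 5 Discussion

For the standard network under (A1), polynomial-time estimation is asymptotically as accurate as unrestricted estimation, at every fixed degree and number of communities. The conclusion fails for pure memberships with $K\ge5$ (Banks et al., 2016), so it is an effect of mixing.

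We have not computed $\alpha_0$, and our proof would give a large value. For large $K$, the coordinates of $x$ resemble Gamma variables with squared skewness $4/\alpha$. The criterion of Lesieur et al. (2017) for discontinuous transitions then suggests that the true boundary approaches $\alpha=2$. This is only a heuristic. We also do not treat unknown parameters, general connectivity matrices or degree heterogeneity. The algorithm establishes polynomial-time attainability and is not designed for practical speed.

# SUPPLEMENTARY MATERIAL

## A Basic properties of the ideal experiment

Let $g$ have independent Gamma coordinates with shape and rate $\alpha$. Then $x=Kg/(\mathbf 1\cdot g)$ has law $\nu$ and is independent of $\mathbf 1\cdot g$, so $x=\mathbb E[g\mid x]$. Let $u$ be a probability vector and $z\perp\mathbf 1$ a unit vector. Jensen's inequality and the moments of $g$ give, for positive integers $p<\alpha$,

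$$
\mathbb E(u\cdot x)^{-p}\le\frac{\alpha^p}{(\alpha-1)\cdots(\alpha-p)},\qquad \|u\cdot x-1\|_p+\|z\cdot x\|_p\le\frac{C_p}{\sqrt\alpha}.\tag{4}
$$

Here $\|\cdot\|_p$ is the $L^p$ norm and $C_p$ depends only on $p$. By Jensen's inequality again, (4) holds with $m$ in place of $x$.

Write $X=\operatorname{diag}(x)$, $\eta_i=u_i\cdot x=1+y_i\cdot x$, and

$$
h=\sum_i\frac{y_i}{\eta_i},\qquad G_k=\sum_i\frac{y_iy_i'}{\eta_i^k},\qquad \Gamma=\Gamma(x)=X-\frac{xx'}K.
$$

Note that $0\preceq\Gamma\preceq X$ and $\Gamma\mathbf 1=0$. The posterior has a density $e^{-\Phi}$ on $\mathcal S$, where, as quadratic forms on $\mathbf 1^\perp$,

$$
\nabla^2\Phi=(\alpha-1)X^{-2}+G_2.\tag{5}
$$

### A.1 Proof of Lemma 3.1

Put $Z=\int\prod_{i\le k}(u_i\cdot x)\,d\nu$, so that $0<Z\le K^k$. If $\Lambda$ has mass $d$, then for every bounded $\varphi$,

$$
\mathbb E\varphi(Y)=\sum_{k\ge0}\frac{e^{-d}}{k!}\int Z\varphi\,d\Lambda^{\otimes k}.\tag{6}
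$$

Take $\varphi$ to be a continuous function of $m$, or the minimal posterior loss. Then $Z\varphi$ is continuous in $(u_1,\dots,u_k)$, which proves continuity of $\mathcal T$ and $\mathcal R$.

Both $Z$ and $Zm$ are linear in each $u_i$. Hence $Zf(m)$ is convex in each $u_i$ when $f$ is convex. Replacing $\Lambda_\mu$ by $\Lambda_{\tilde\mu}$ one factor at a time in (6) proves monotonicity. ∎

### A.2 Proof of Lemma 4.1

The case $s=0$ is trivial. Let $\xi=\sum_iy_i$. By (2), $\mathbb E[\xi\mid x]=s(x-\mathbf 1)/\sigma^2$ and $\mathbb E\operatorname{Cov}(\xi\mid x)=sQ/\sigma^2$. Therefore

$$
\mathbb E\,\xi\cdot(m-\mathbf 1)=(K-1)s,\qquad \mathbb E|\xi|^2=(K-1)s(1+s)/\sigma^2.
$$

Cauchy–Schwarz gives $\varrho\ge s/(1+s)$.

The other bound is van Trees' argument. Integration by parts gives $\mathbb E\,(x-m)\cdot\nabla\Phi=K-1$ and $\mathbb E|Q\nabla\Phi|^2=\mathbb E\operatorname{tr}(Q\nabla^2\Phi)$. By (4) and (5), the latter is at most

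$$
(K-1)\Big(\frac{\alpha^2}{\alpha-2}+\frac s{\sigma^2}\frac\alpha{\alpha-1}\Big)\le\frac{(K-1)(1+s)}{\sigma^2(1-2/\alpha)}.
$$

Since $\mathbb E|x-m|^2=(K-1)\sigma^2(1-\varrho)$, Cauchy–Schwarz completes the proof. ∎

## B The curvature inequality

We may assume $s>0$. In this section, $\lesssim$ and $O(\cdot)$ hide constants that depend only on the exponents involved. Each estimate holds once $\alpha$ exceeds a constant that also depends only on those exponents. Nothing depends on $K$ or $\Lambda$. The proof of Lemma 4.2 uses finitely many exponents, and so yields an absolute $\alpha_0$.

### B.1 Moment estimates

Operator norms would introduce a dependence on $K$, so we use normalized traces. For a random $K\times K$ matrix $B$, put

$$
\|B\|_p^p=\frac{\mathbb E\operatorname{tr}(B'B)^{p/2}}{K-1}.
$$

These norms satisfy Hölder's inequality and decrease under conditional expectation. They are monotone on positive semidefinite matrices, and $\|Q\|_p=1$. Call a random scalar or matrix *tame* if $\|\cdot\|_p\lesssim1$ for each $p$. Products of tame objects are tame. By (4), $X$, $\Gamma$ and fixed integer powers of $u\cdot x$ are tame.

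Suppose the law of $B$ is invariant under conjugation by permutation matrices. For $p\ge2$ and a nonrandom $v\perp\mathbf 1$,

$$
\big\||Bv|\big\|_p\le|v|\,\|B\|_p.\tag{7}
$$

Indeed, for a unit vector $v$ we have $|Bv|^p\le v'(B'B)^{p/2}v$, and $\mathbb E(B'B)^{p/2}$ acts as a scalar on $\mathbf 1^\perp$. Every matrix to which we apply (7) has this invariance, because the law of $(x,Y)$ is symmetric.

By (2), the positive semidefinite measure $\Xi(du)=(\sigma^2/s)yy'\Lambda(du)$ has total mass $Q$. For a random real function $f(u)$,

$$
\Big\|\int f\,d\Xi\Big\|_p\le\sup_u\|f(u)\|_p.\tag{8}
$$

To see this, take an orthonormal eigenbasis of $\int f\,d\Xi$ in $\mathbf 1^\perp$. For each basis vector $v$, apply Jensen's inequality to the probability measure $v'\Xi v$. Summing bounds the sum of the $p$-th absolute powers of the eigenvalues by $\int|f|^p\operatorname{tr}\Xi(du)$. Now take expectations.

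Write $\eta=u\cdot x$ and $J_k=\int\eta^k\,d\Xi$. Then $J_0=Q$. By (4) and (8), each $J_k$ is tame, and $\|J_1-Q\|_p\lesssim\alpha^{-1/2}$.

**Lemma B.1.** *Let $B\in\{I,X,\Gamma\}$ and $k\in\{0,1,2\}$. Let $v\perp\mathbf 1$ be nonrandom with $|v|\le1$, and let $\omega(x)$ be a tame scalar. For even $p\ge2$,*

$$
\|\sigma^2\omega\,h\cdot Bv\|_p^p+\|B(\sigma^2G_k-sJ_{1-k})B\|_p^p\lesssim(s/\alpha)^{p/2}+s\alpha^{1-p}.
$$

*Proof.* The matrix Rosenthal inequality (Mackey et al., 2014, Corollary 7.4) states that independent centered symmetric matrices $H_i$ satisfy, for even $p$,

$$
\mathbb E\operatorname{tr}\Big(\sum_iH_i\Big)^p\le C_p\Big\{\operatorname{tr}\Big(\sum_i\mathbb EH_i^2\Big)^{p/2}+\sum_i\mathbb E\operatorname{tr}H_i^p\Big\},
$$

with $C_p$ independent of the dimension. By binomial approximation it holds for centered Poisson sums, with integrals against the intensity in place of sums of expectations. Given $x$, both quantities in the lemma are such sums, with intensity $\eta\Lambda$.

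For the scalar sum, the integral of the $p$-th power of a summand is at most

$$
s\sigma^{2p-2}\,|\omega|^p|Bv|^{p-2}\,v'BJ_{1-p}Bv.
$$

The factor after $s\sigma^{2p-2}$ is tame by (7). The case $p=2$ of this expression bounds the conditional variance. This proves the first estimate.

For the matrix sum, the conditional variance is

$$
s\sigma^2B\Big(\int|By|^2\eta^{1-2k}\,d\Xi\Big)B,
$$

which is $s\sigma^2$ times a tame matrix by (7) and (8). The remaining term has expectation

$$
\sigma^{2p}\int\mathbb E\big[|By|^{2p}\eta^{1-kp}\big]d\Lambda\lesssim\sigma^{2p}\int|y|^2d\Lambda=(K-1)s\sigma^{2p-2}.
$$

Divide by $K-1$ and use $\sigma^2\le1/\alpha$. ∎

### B.2 A bound on the posterior covariance

The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}f\le\mathbb E[\nabla f'(\nabla^2\Phi)^{-1}\nabla f]$ under a density $e^{-\Phi}$ with positive definite Hessian on an open convex set. We apply it in the affine hull of $\mathcal S$. There the integrand equals $\sup_{v\perp\mathbf 1}(2v\cdot\nabla f-v'\nabla^2\Phi\,v)$. By (5), any decomposition $\nabla f=w+\sum_ic_iy_i$, which may depend on $x$ and $Y$, gives

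$$
\operatorname{Var}(f\mid Y)\le\mathbb E\Big[\frac{|Xw|^2}{\alpha-1}+\sum_ic_i^2\eta_i^2\,\Big|\,Y\Big].\tag{9}
$$

**Lemma B.2.** *For all $s$, $\|V\|_4\le(1+O(\alpha^{-1/2}))/(1+s)$.*

*Proof.* Put $N=\sigma^2G_1-sQ$. For $f=z\cdot x$ with $z\perp\mathbf 1$, use (9) with

$$
c_i=\frac{\sigma^2\,y_i\cdot z}{(1+s)\eta_i},\qquad w=\frac{(Q-N)z}{1+s}.
$$

This gives

$$
(1+s)^2V\preceq\mathbb E\Big[\sigma^2G_0+\frac{(Q-N)X^2(Q-N)}{\sigma^2(\alpha-1)}\,\Big|\,Y\Big].
$$

By Lemma B.1, $\|N\|_p+\|\sigma^2G_0-sJ_1\|_p\lesssim\sqrt{(1+s)/\alpha}$. Also $\|X^2-I\|_p+\|J_1-Q\|_p\lesssim\alpha^{-1/2}$ and $\sigma^2(\alpha-1)=1+O(1/\alpha)$. By Hölder's inequality, the matrix in brackets differs from $(1+s)Q$ by $O((1+s)/\sqrt\alpha)$ in $\|\cdot\|_4$. ∎

### B.3 Weak signals

Lemma B.2 is not enough when $s$ is near zero, where errors must be proportional to $s$. Assume $s\le1$ and put $\delta=s/\alpha+s^2$. Call a random scalar or matrix *small* if $\|\cdot\|_p^p\lesssim\delta$ for each even $p\ge2$.

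Sums and products of a bounded number of small objects are small, and so are their conditional expectations. A product of at least two small scalars has expectation $O(\delta)$, by Cauchy–Schwarz. The two quantities in Lemma B.1 are small.

**Lemma B.3.** *Let $u$ be a nonrandom probability vector and $v\perp\mathbf 1$ a nonrandom vector with $|v|\le1$. Then:*

1. *$v\cdot m$ is small;*
2. *$1/(u\cdot m)\le2+|\xi|$ for a small scalar $\xi$;*
3. *$Q-V$ is small.*

*Proof.* Integration by parts gives Stein's identity for the Dirichlet law, $\alpha\int(x-\mathbf 1)f\,d\nu=\int\Gamma\nabla f\,d\nu$. Take $f=\varphi\prod_i\eta_i$ and put $F=\Gamma h$. Then

$$
\alpha\,\mathbb E[(x-\mathbf 1)\varphi\mid Y]=\mathbb E[\Gamma\nabla\varphi+\varphi F\mid Y].\tag{10}
$$

Boundary terms vanish for each $\varphi$ used below, since the density vanishes to order $\alpha-1$ on each face.

*Part 1.* Taking $\varphi=1$ gives $v\cdot m=\mathbb E[h\cdot\Gamma v\mid Y]/\alpha$, which is small by Lemma B.1. With $v=Qe_k$, each $m_k-1$ is small. Averaging over $k$ shows that $\operatorname{diag}(m-\mathbf 1)$ and $|m-\mathbf 1|/\sqrt K$ are small.

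*Part 2.* Take $\varphi=1/(u\cdot x)$ in (10) and form the inner product with $u$. Since $u'\Gamma u\le u\cdot x$ and $\Gamma u=\Gamma y$,

$$
(\alpha-1)\,\mathbb E\Big[\frac1{u\cdot x}\,\Big|\,Y\Big]\le\alpha-\mathbb E\Big[\frac{h\cdot\Gamma y}{u\cdot x}\,\Big|\,Y\Big].
$$

Apply Jensen's inequality on the left, and Lemma B.1 with $\omega=1/(u\cdot x)$ on the right.

*Part 3.* Take $\varphi=x_j-m_j$ for each $j$. Using $\mathbb E[\Gamma\mid Y]=\Gamma(m)-\sigma^2V/K$ and $(\alpha+1/K)\sigma^2=1$, we get the exact identity

$$
V=\Gamma(m)+\operatorname{Cov}(F,x\mid Y).\tag{11}
$$

By Part 1, the matrix

$$
\Gamma(m)-Q=Q\operatorname{diag}(m-\mathbf 1)Q-(m-\mathbf 1)(m-\mathbf 1)'/K
$$

is small. It remains to treat the covariance in (11).

Let $\nabla F$ be the Jacobian of $F$ and put $\Theta=\sigma^2(\nabla F)X$. Since $\nabla h=-G_2$,

$$
\Theta=\sigma^2\Big\{\operatorname{diag}(h)X-\frac{x\cdot h}KX-\frac{xh'X}K-\Gamma G_2X\Big\}.
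$$

We check that each term is small.

- The first is diagonal, with entries $\sigma^2x_kh_k$. These are small by Lemma B.1.
- For the second and third, Jensen's inequality bounds $\|\cdot\|_p^p$ by $2K^{-2}\sum_{j,k}\mathbb E|\sigma^2x_jx_kh_k|^p$. This is $O(\delta)$ by Lemma B.1 with $\omega=x_jx_k$.
- For the fourth, $\|\Gamma G_2X\|_p^2\le\|\Gamma G_2\Gamma\|_p\|XG_2X\|_p$. For $B\in\{\Gamma,X\}$, the matrix $\sigma^2BG_2B$ is $sBJ_{-1}B$ plus a small matrix. Finally $\|sBJ_{-1}B\|_p^p\lesssim s^p\le\delta$.

Thus $\Theta$ is small. Put $U=2\,\mathbb E[\Theta\Theta'\mid Y]$. Then $U^{1/2}$ is small, because $\|U^{1/2}\|_p^p=\|U\|_{p/2}^{p/2}\lesssim\|\Theta\|_p^p$.

Now use (9) with all $c_i=0$. Applied to $x_k$, it gives $\mathbb E[x_k^2\mid Y]\le2m_k^2$. Applied to linear functions of $F$ and of $x$, it then gives

$$
\sigma^2\operatorname{Cov}(F\mid Y)\preceq U,\qquad V\preceq4\operatorname{diag}(m)^2.
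$$

By Cauchy–Schwarz, there is a random matrix $O$ of operator norm at most one such that

$$
\operatorname{Cov}(F,x\mid Y)=2U^{1/2}O\big(I+\operatorname{diag}(m-\mathbf 1)\big).
$$

This is a small matrix plus a product of two small matrices. ∎

### B.4 Proof of Lemma 4.2

Fix a probability vector $u$ and a unit vector $z\perp\mathbf 1$. Put

$$
D=u\cdot m,\qquad \zeta=D^{-1/2}z-D^{-3/2}(z\cdot m)\,y.
$$

Differentiation under the expectation is justified by (4), since $1/D\le\sum_k1/m_k$. As $Vu=Vy$, half the second derivative of $\Psi$ at $u$ in the direction $z$ equals $\mathbb E|V\zeta|^2$. We must show that

$$
\mathbb E|V\zeta|^2\le\frac1{1+s}.\tag{12}
$$

*Small $s$.* Let $s\le1$. By Lemma B.3, the scalars $D-1=y\cdot m$ and $z\cdot m$ are small, and multiplication by $1/D$ preserves smallness. Hence $D^{-1}-1$ is small, and $\zeta=(1+\xi_1)z+\xi_2y$ with small scalars $\xi_1,\xi_2$. Since $\mathbb ED=1$ and $\mathbb E\,z\cdot m=0$,

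$$
\mathbb E|\zeta|^2=1+\mathbb E\frac{(D-1)^2}D-2(z\cdot y)\,\mathbb E\big[(z\cdot m)(D^{-2}-1)\big]+|y|^2\,\mathbb E\frac{(z\cdot m)^2}{D^3}=1+O(\delta).
$$

Let $\Delta=Q-V$. By Lemma B.3 and (7), $|\Delta z|$ and $|\Delta y|$ are small. Thus $\mathbb E|\Delta\zeta|^2=O(\delta)$. Every term of $\zeta'\Delta\zeta-z'\Delta z$ is a product of at least two small scalars, so $\mathbb E\zeta'\Delta\zeta=\varrho+O(\delta)$. With Lemma 4.1,

$$
\mathbb E|V\zeta|^2=\mathbb E|\zeta-\Delta\zeta|^2\le1-\frac{2s}{1+s}+Cs\Big(\frac1\alpha+s\Big)
$$

for an absolute constant $C\ge1$. This proves (12) when $s\le s_0:=1/(4C)$ and $\alpha\ge4C$.

*The remaining $s$.* By Hölder's inequality, (4), (7) and Lemma B.2,

$$
\big\||V\zeta|\big\|_2\le\Big(\|D^{-1/2}\|_4+\|D^{-3/2}z\cdot m\|_4\Big)\|V\|_4\le\frac{1+O(\alpha^{-1/2})}{1+s}.
$$

Enlarge $\alpha_0$ so that the square of the last numerator is at most $1+s_0$. Then (12) also holds for all $s\ge s_0$. ∎

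## C Uniqueness of the fixed point

### C.1 Proof of Theorem 4.3

Put $r(\mu)=\int|m-\mathbf 1|^2\mu(dm)/((K-1)\sigma^2)$. Then $s(\Lambda_\mu)=\lambda r(\mu)$ and $\varrho(\Lambda_\mu)=r(\mathcal T\mu)$. We claim that symmetric laws $\mu\le_{\rm cx}\tilde\mu$ satisfy

$$
r(\mathcal T\tilde\mu)-r(\mathcal T\mu)\le\log\frac{1+\lambda r(\tilde\mu)}{1+\lambda r(\mu)}.\tag{13}
$$

Let $\Lambda_t=(1-t)\Lambda_\mu+t\Lambda_{\tilde\mu}$, with corresponding $s(t)$, $\varrho(t)$ and $\Psi_t$. Adding a point $u$ to $Y$ multiplies $Z$ by $u\cdot m$ and moves $m$ to $m+\sigma^2Vu/(u\cdot m)$. Differentiating (6) therefore gives

$$
(K-1)\sigma^2\frac{d\varrho}{dt}=\int\mathbb E\Big[(u\cdot m)\Big|m-\mathbf 1+\frac{\sigma^2Vu}{u\cdot m}\Big|^2\Big]d(\Lambda_1-\Lambda_0)=\sigma^4\int\Psi_t\,d(\Lambda_1-\Lambda_0).
$$

The terms affine in $u$ vanish, because $\Lambda_0$ and $\Lambda_1$ have the same mass and first moment. By Lemma 4.2 and the convex order, the right side is at most

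$$
\frac{\sigma^4}{1+s(t)}\int|y|^2\,d(\Lambda_1-\Lambda_0)=(K-1)\sigma^2\,\frac{s(1)-s(0)}{1+s(t)}.
$$

Since $s(t)$ is affine, integration proves (13).

If $\lambda\le1$, comparison with $\delta_{\mathbf 1}$ gives $r(\mathcal T\mu)\le\log(1+r(\mu))$. Hence $\mathcal T^\ell\mu\to\delta_{\mathbf 1}$ for every symmetric $\mu$.

Let $\lambda>1$. The uniform law $\mu^+$ on the vertices of $\mathcal S$ dominates every symmetric law in convex order. By Lemma 3.1, $\mathcal T^\ell\mu^+$ decreases. Every polynomial on $\mathcal S$ is a difference of convex functions, so the sequence converges weakly. Its limit $\mu_*$ is a fixed point by continuity.

Take a symmetric $\mu\ne\delta_{\mathbf 1}$ and put $r_\ell=r(\mathcal T^\ell\mu)$. Then $r_0>0$, and Lemma 4.1 gives $r_{\ell+1}\ge\lambda r_\ell/(1+\lambda r_\ell)$. Therefore $\liminf r_\ell\ge1-1/\lambda$. The gaps $g_\ell=r(\mathcal T^\ell\mu^+)-r_\ell$ are bounded and nonnegative, and (13) gives

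$$
g_{\ell+1}\le\log\Big(1+\frac{\lambda}{1+\lambda r_\ell}\,g_\ell\Big).
$$

Thus $g=\limsup g_\ell$ satisfies $g\le\log(1+g)$, and so $g=0$.

For a polynomial $f$, both $C_f|m-\mathbf 1|^2\pm f$ are convex on $\mathcal S$ when $C_f$ is large. The integrals of $f$ under $\mathcal T^\ell\mu$ and $\mathcal T^\ell\mu^+$ therefore differ by at most a constant times $g_\ell$. It follows that $\mathcal T^\ell\mu\to\mu_*$, and that $r(\mu_*)\ge1-1/\lambda>0$. ∎

## D Proof of optimality on the network

From here on, constants may depend on the fixed model parameters.

### D.1 Proof of Lemma 4.4

*Path counts.* We first show that

$$
\mathbb EM(i,j)^2\le C,\qquad \frac1{n^2}\sum_{i,j}M(i,j)(x_i-\mathbf 1)(x_j-\mathbf 1)'\to\sigma^2Q\quad\text{in probability}.\tag{14}
$$

We have $\int\kappa(x,\tilde x)\,\nu(d\tilde x)=0$ and $\int\kappa(x,\tilde x)(\tilde x-\mathbf 1)\,\nu(d\tilde x)=\vartheta(x-\mathbf 1)$. Also $\mathbb E\chi=1$ and $\mathbb E\chi^2\le2$. There are $(1+o(1))n^{T+1}$ paths, so the matrix average in (14) has mean $(1+o(1))\sigma^2Q$.

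Consider two paths whose intersection has $t$ edges and $c\ge1$ components, counting isolated nodes. They share $t+c$ nodes. Condition on the memberships of the shared nodes and of the endpoints.

The unshared edges form at most $2(c+1)$ stretches. A stretch of length $l$ integrates to $(d/n)^l\vartheta^{l-1}$ times the value of $\kappa$ at its ends. This is at most $C(d|\vartheta|/n)^l$ in absolute value. A shared edge contributes the nonnegative factor $(d/n)\{1-d/n+(1-2d/n)\kappa\}$. The shared edges form a forest, so these factors integrate to at most $(d/n)^t$.

Hence the product of the two path weights, multiplied by any fixed bounded function of the endpoint memberships, has expectation at most

$$
C^c(d\vartheta/n)^{2T}(n/\lambda)^t\tag{15}
$$

in absolute value.

A component is specified by its length, its position in each path and its relative orientation. So there are at most $n^{2T+2-t-c}(CT^3)^c$ such pairs. By (15), intersecting pairs contribute at most $\sum_{t\ge0,c\ge1}\lambda^{-t}(CT^3/n)^c=o(1)$ to the second moment of each entry of the matrix average. Disjoint paths give independent terms with a common mean. This proves the convergence in (14).

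Now suppose both paths run from $i$ to $j$. If $c=1$ they coincide, and such pairs contribute at most $Cn\lambda^{-T}\le C$ to $\mathbb EM(i,j)^2$. If $c\ge2$, the two end components are specified by their lengths alone. There are then at most $n^{2T-t-c}(t+1)^2(CT^3)^{c-2}$ pairs. Their total contribution is at most

$$
C\sum_{t\ge0,\,c\ge2}(t+1)^2\lambda^{-t}(CT^3/n)^{c-2}=O(1).
$$

This proves (14).

*Good candidates exist.* With probability at least $1-\varepsilon$, we have $n^{-2}\sum M(i,j)^2\le C/\varepsilon$, and hence $n^{-2}\sum|M-\tilde M|(i,j)\le C/(\varepsilon R)$. Take $R$ large. Outside a further event of probability $o(1)$, every unit vector $z\perp\mathbf 1$ then satisfies

$$
n^{-2}\sum_{i,j}\tilde M(i,j)(z\cdot x_i)(z\cdot x_j)\ge\sigma^2/2.
$$

As $|z\cdot x_i|\le K$, this implies $\max_i|z\cdot\beta(\tilde M(i,\cdot))|\ge\sigma^2/(2K)$. So the convex hull of the vectors $\pm\beta(\tilde M(i,\cdot))$ contains the ball of radius $\sigma^2/(2K)$ in $\mathbf 1^\perp$. This ball contains each $4R\gamma v_k$. By Carathéodory's theorem, $K$ of the vectors suffice to represent it. Rounding the coefficients and centering change $\beta$ by $o(1)$. Thus, for each $k$, some $f\in\mathcal F$ has $\beta(f)=\gamma v_k+o(1)$.

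*They can be recognized.* Condition on the main network, its memberships and the colorings. For centered functions bounded by one, $\hat S$ is an average of $|\mathcal H|$ independent terms. By (1), each has mean $S(\beta(f_1),\dots,\beta(f_r))+O(1/n)$. Each is bounded by a constant times the cube of the node's degree into the main network. Truncate at degree $\log n$, which is exceeded with superpolynomially small probability, and apply Hoeffding's inequality. With probability $1-o(1)$,

$$
\hat S(f_1,\dots,f_r)=S(\beta(f_1),\dots,\beta(f_r))+o(1),\tag{16}
$$

uniformly over any polynomial-size family of such functions built from the main network and the colorings.

For $\beta,\tilde\beta\perp\mathbf 1$, the Gamma representation in Section A gives

$$
S(\beta,\tilde\beta)=\sigma^2\beta\cdot\tilde\beta,\qquad S(\beta,\beta,\beta)=\frac{2K^2}{(K\alpha+1)(K\alpha+2)}\sum_j\beta(j)^3.
$$

Suppose $\beta\perp\mathbf 1$ has the same sum of squares and sum of cubes as $v_1$. Cauchy–Schwarz gives $\beta(j)=\beta\cdot Qe_j\le K-1$. Moreover,

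$$
\sum_j(\beta(j)+1)^2(K-1-\beta(j))=0,
$$

because this sum depends only on the first three power sums and vanishes for $v_1$. So every coordinate is $-1$ or $K-1$, and $\beta$ is one of the $v_k$. If $K$ such vectors also have the inner products of $v_1,\dots,v_K$, they are distinct.

By (16) and compactness, the selected functions therefore satisfy $\beta(f_k)=\gamma v_{\varsigma(k)}+o(1)$ for a permutation $\varsigma$. Since $\sum_kv_k=0$, we have $\beta(\bar f)=o(1)$. The second assertion follows from the law of large numbers for the independent labels. ∎

### D.2 Proof of Theorem 4.5

We need the usual local approximation, in the following form.

**Lemma D.1.** *Fix a finite rooted tree of depth at most $\ell$. Let $\mathcal E$ be the event that the ball of radius $\ell$ around node $i$ induces a specified copy of it, on a node set $\mathcal U$.*

1. *Given $\mathcal E$, up to $o(1)$ in total variation, the memberships on $\mathcal U$ follow the broadcast law, and all others are independent draws from $\nu$.*
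2. *Given $\mathcal E$ and the memberships, the pairs outside $\mathcal U$, and those joining depth $\ell$ to the outside, remain independent with probabilities (1).*
3. *The shape of the ball converges in law to that of the Poisson$(d)$ tree cut at depth $\ell$.*

*The same holds for balls in the main network.*

*Proof.* Let $q$ be the number of nodes at depth less than $\ell$. The event $\mathcal E$ concerns only pairs inside $\mathcal U$ and pairs touching these $q$ nodes. This proves Part 2.

Given the memberships, the probability of $\mathcal E$ is $(d/n)^{|\mathcal U|-1}\prod_{\text{tree edges}}(1+\kappa)$ times a product over non-edges. The latter lies in $[0,1]$. Since $n^{-1}\sum_jx_j\to\mathbf 1$, it tends in probability to $e^{-dq}$, uniformly in the memberships on $\mathcal U$. The product over tree edges is the density of the broadcast law. Bounded convergence proves Part 1.

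Summing over copies gives the limit $d^{|\mathcal U|-1}e^{-dq}$ divided by the number of rooted automorphisms. This is the probability of the shape under the Poisson tree, which proves Part 3. ∎

*Lower bound.* Take any estimator. Reveal the memberships of an independent uniform sample of $\lceil\sqrt n\rceil$ nodes, and apply the permutation that minimizes the loss on this sample. For each of the $K!$ permutations, the sample average and the full average differ by $o(1)$ in $L^1$. The resulting estimates $\check\pi_i$ therefore satisfy

$$
\frac1n\sum_i\mathbb E\mathcal L(\check\pi_i,\pi_i)\le\mathcal R_n(\hat\Pi)+o(1).
$$

For fixed $\ell\ge1$, the ball around $i$ avoids the sample with probability $1-o(1)$. Under the approximating law in Lemma D.1, the network and the sample are conditionally independent of $x_i$, given the ball and the memberships at depth $\ell$. Hence

$$
\mathbb E\mathcal L(\check\pi_i,\pi_i)\ge\mathcal R(\mathcal T^{\ell-1}\nu)-o(1),
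$$

uniformly in $i$ and in the estimator. Let $n\to\infty$ and then $\ell\to\infty$. Theorem 4.3 and Lemma 3.1 give $\liminf_n\inf_{\hat\Pi}\mathcal R_n\ge\mathcal R(\mu_*)$.

*Upper bound.* If $\lambda\le1$, then $\mathcal R(\mu_*)=\min_p\mathbb E\mathcal L(p,\pi_1)$, which a constant estimator attains.

Let $\lambda>1$ and fix $\varepsilon>0$. Choose $R$ by Lemma 4.4, and let $\mu_\gamma$ be uniform on the points $\mathbf 1+\gamma v_k$. By Theorem 4.3, we can choose $\ell$ with $\mathcal R(\mathcal T^\ell\mu_\gamma)\le\mathcal R(\mu_*)+\varepsilon$. Call a run of the first two steps *successful* if the conclusion of Lemma 4.4 holds.

Condition on the ball around $i$. The labels in run $i$ use no pair touching this ball. By Lemma D.1, they and the outside memberships are asymptotically independent of the memberships in the ball. The run succeeds with probability at least $1-\varepsilon-o(1)$. Let $\varsigma_i$ be its permutation, and $\mathcal P_i$ the corresponding matrix.

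Condition further on a successful run and on all memberships. For a node $j$ at depth $\ell$, count its neighbors in $W$ with label $k$. By Lemma D.1, Lemma 4.4 and Poisson approximation, these counts are within $o(1)$ in total variation of independent Poisson variables with means

$$
\frac dK\,u(\mathbf 1+\gamma v_{\varsigma_i(k)})\cdot x_j.
$$

This is the experiment $\Lambda_{\mu_\gamma}$, with the communities renamed by $\varsigma_i$. Let $\tilde\pi_i$ be the estimate before the final permutation, computed with accuracy $\varepsilon$. Ideal BP is exact for this experiment, so

$$
\mathbb E\big[\mathcal L(\mathcal P_i\tilde\pi_i,\pi_i);\ \text{run }i\text{ succeeds}\big]\le\mathcal R(\mathcal T^\ell\mu_\gamma)+\varepsilon+o(1).
$$

Suppose the reference run also succeeds, with permutation $\varsigma_0$ and matrix $\mathcal P_0$. Estimate (16) holds for the functions of all runs simultaneously. Thus $\hat S(f_k^i,f_l^0)$ tends to $\sigma^2\gamma^2K(K-1)$ if $\varsigma_i(k)=\varsigma_0(l)$, and to $-\sigma^2\gamma^2K$ otherwise. The output is therefore $\hat\pi_i=\mathcal P_0^{-1}\mathcal P_i\tilde\pi_i$.

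Use the single permutation $\mathcal P_0$ in the definition of the risk. Nodes in $\mathcal H$, and nodes whose ball is not a tree, form a vanishing expected fraction. Hence

$$
\limsup_n\mathcal R_n(\hat\Pi)\le\mathcal R(\mu_*)+2\varepsilon+2\varepsilon\max\mathcal L.
$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### D.3 Proof of Corollary 4.6

For squared error, $\mathcal R(\mu_*)=q\,\mathcal R_0$ with $q=1-r(\mu_*)$. The displayed condition on $a$ and $b$ is $\lambda\le1$, and in that case $q=1$.

If $\lambda>1$, Section C.1 gives $q\le1/\lambda$. Lemma 4.1 at the fixed point gives $q(1+\lambda(1-q))\ge1-2/\alpha$, which rearranges to $(1-q)(1-\lambda q)\le2/\alpha$. Since $1-q\ge1-\lambda q\ge0$, we conclude that $\lambda q\ge1-\sqrt{2/\alpha}$. ∎
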